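# The Trade-off Curve of the $CD$-Norm Uncertainty Set: Halving Lines and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—The constrained $D$-norm ($CD$-norm) uncertainty set controls the robustness of a federated model through one budget $\Gamma$. For fixed losses, the worst-case loss is a piecewise linear function of $\Gamma$. We ask how many pieces it can have with $N$ workers. For the classical $D$-norm the answer is $N$. We prove that for the $CD$-norm it is the maximum number of halving lines of $N$ points in the plane, up to constant factors in value and argument. It is therefore $O(N^{4/3})$, and it can reach $Ne^{c\sqrt{\log N}}$ even when the deviation bounds are almost equal. With $r$ equality constraints, the maximum lies between $N^re^{c\sqrt{\log N}}$ and $O(N^{r+1-c_r})$ for some $c_r>0$. The same bounds hold for the breakpoints of quantile regression with $r$ covariates, where we know of no earlier worst-case exponent below $r+1$. Finally, an asynchronous master can regenerate an exact cutting plane in $O(N^{1/3+\eta})$ amortized expected operations per message, for any $\eta>0$. Improving the exponent would speed up Hopcroft's problem.

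**Index Terms**—Distributionally Robust Optimization, Federated Learning, Uncertainty Set, Quantile Regression, Halving Lines

## I. Introduction

In federated learning, $N$ workers with different data train a common model. Distributionally robust optimization protects them by solving

$$\min_{w}\max_{p\in\mathcal P}\sum\nolimits_j p_jf_j(w),$$

where $f_j$ is the loss of worker $j$ [2]. Jiao, Yang and Song [1] give an asynchronous cutting plane algorithm for this problem and introduce the $CD$-norm set

$$\mathcal P(\Gamma)=\Big\{p:\ |p_j-q_j|\le\widetilde p_j,\ \ \sum\nolimits_j\frac{|p_j-q_j|}{\widetilde p_j}\le\Gamma,\ \ \mathbf 1^\top p=1\Big\}.\tag{1}$$

Here $q$ is a prior distribution, and we call $\widetilde p_j$ the *width* of worker $j$. Given the current losses $f_j\in\mathbb R$, the master generates a cutting plane by solving

$$V(\Gamma)=\max_{p\in\mathcal P(\Gamma)}\sum\nolimits_j(p_j-q_j)f_j,\qquad 0\le\Gamma\le N.\tag{2}$$

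We call $V$ the *trade-off curve*. It is concave and piecewise linear. Worst-case distributions at its breakpoints and endpoints give one for every budget by interpolation.

**Motivation:** Without the equation $\mathbf 1^\top p=1$, the set (1) is the budget set of Bertsimas and Sim [3]. One sort then gives the whole curve, which has at most $N$ pieces. In [1], problem (2) is likewise handled by sorting the products $\widetilde p_jf_j$. For unequal widths, however, this order does not identify the workers whose weights change. With widths $(0.1,0.1,0.3)$, losses $(0,2,1)$ and $\Gamma=2$, the third worker has the largest product but keeps its prior weight.

The relevant quantities are $\widetilde p_j|f_j-\mu|$, where the multiplier $\mu$ depends on $\Gamma$ and on all the losses. A single instance is still solvable in linear time [4], so the $O(N\log N)$ bound of [1] stands. But how complicated can the whole curve be? And how much work must be repeated when one worker reports a new loss?

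**Contributions.**

1. We show that counting the pieces of $V$ is equivalent to the planar halving-lines problem (Theorem 1).
2. For any fixed number of equality constraints, we prove a power saving over the vertex count, together with a lower bound (Theorem 2). Both theorems also apply to quantile regression.
3. We give a sublinear algorithm for asynchronous cutting plane generation and a matching conditional lower bound (Theorem 3).

**Table I.** Comparison with the earlier worst-case bounds known to us.

| Quantity | Earlier | This work |
|---|---|---|
| Pieces, one equation | $O(N^2)$ | $Ne^{c\sqrt{\log N}}$ to $O(N^{4/3})$ |
| Pieces, $r$ equations | $O(N^{r+1})$ | $N^re^{c\sqrt{\log N}}$ to $O(N^{r+1-c_r})$ |
| Operations per message | $O(N)$ | $O(N^{1/3+\eta})$ |

## II. Preliminaries

### A. Trade-off Curves

We allow the equation in (1) to be replaced by $Ap=Aq$, where $A\in\mathbb R^{r\times N}$ has columns $A_j$ and last row $\mathbf 1^\top$. The other rows can fix, for example, the total weight of a group of workers. The set (1) is the case $r=1$. Throughout, $d=r+1$, and implied constants may depend on $r$.

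**Assumption 1** (Admissible widths) $0<\widetilde p_j\le q_j$ for all $j$, so every member of $\mathcal P(\Gamma)$ is a probability vector.

**Definition 1** (Number of pieces) A *piece* is a maximal interval on which $V$ is affine. Let $b_r(N)$ be the largest number of pieces under Assumption 1.

### B. Halving Lines and Related Tools

Take an even number $m$ of points in the plane, no three collinear. A *halving line* passes through two of them and leaves $m/2-1$ on each side. Let $h(m)$ be the maximum number of halving lines. It is nondecreasing in $m$. Tóth [5] and Dey [6] proved that, for large $m$,

$$me^{c\sqrt{\log m}}\le h(m)\le O(m^{4/3}).\tag{3}$$

A recent preprint [7] lowers the exponent $4/3$ by an unspecified constant. Our proofs do not use it.

We use three further results. For the first two, see [8], [9] and [10, Chs. 9 and 11].

**Fact 1** ($j$-facets) For each $r\ge1$ there is $\alpha\in(0,1]$ with the following property. For any $j$ and any $n$ points in general position in $\mathbb R^r$, only $O(n^{r-\alpha})$ of the $r$-subsets span a hyperplane with exactly $j$ points on one open side.

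**Fact 2** (Point selection) For each $r\ge1$ there are $c>0$ and $\sigma\ge1$ with the following property. Given $\rho n^{r+1}$ full-dimensional simplices spanned by $n$ points in general position in $\mathbb R^r$, some nonempty open set lies in at least $c\rho^\sigma n^{r+1}-O(n^r)$ of them.

**Fact 3** (Range sums [11]) For any $\eta>0$, one can preprocess $n$ weighted points in the plane in $O(n^{4/3+\eta})$ time so that the total weight in a query triangle is found in $O(n^{1/3+\eta})$ time.

### C. Earlier Work on Breakpoints

Regression quantiles [12] are piecewise constant in the quantile level. Portnoy [13] proved that, under distributional assumptions, they have $O(n\log n)$ breakpoints in probability. For arbitrary data, we know only the bound $\binom{n}{r+1}$ obtained by counting bases. Shetiya et al. [14] use levels in arrangements to compute a single regression quantile.

The graph of $V$ lies on the boundary of a planar section of a zonotope. For general zonotopes the count of bases is tight in order, by Bern et al. [15] in dimension three and by Rörig, Witte and Ziegler [16] in all dimensions. Our upper bounds use the fact that every variable consumes the same budget at full capacity.

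Our planar lower bound uses the idea behind the $k$-set polytope [17], and its extension adapts Seidel's lifting for $k$-sets (see [18]). The upper bound in higher dimensions uses the alternation argument of Lovász and of Bárány, Füredi and Lovász [19], and the sampling argument of Clarkson and Shor [20].

## III. The $CD$-Norm Subproblem as Quantile Regression

For data points $(x_i,y_i)\in\mathbb R^r\times\mathbb R$, $1\le i\le n$, consider

$$V(\Gamma)=\max\Big\{\sum\nolimits_i y_iz_i:\ z\in[0,1]^n,\ \sum\nolimits_i z_i=\Gamma,\ \sum\nolimits_i z_ix_i=0\Big\}.\tag{4}$$

The dual problem minimizes, over affine functions $\ell(x)=\theta+\langle\mu,x\rangle$,

$$\Psi(\ell)=\Gamma\theta+\sum\nolimits_i\big(y_i-\ell(x_i)\big)_+.\tag{5}$$

Suppose that the data are *centered*, meaning $\sum_ix_i=0$. Then $\Psi$ differs by a constant from the quantile regression loss at level $1-\Gamma/n$. Centering loses no generality in regression with an intercept.

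An $\ell$ that is optimal at an interior point of a piece is optimal on the whole piece, and the slope of that piece is $\theta=\ell(0)$. The pieces are thus the intervals of constancy of the regression quantile process. Let $J_r(n)$ be their maximum number for centered data.

**Definition 2** (State) A *state* is a triple $(\Gamma,z,\ell)$ in which $z$ is feasible for (4), $z_i=1$ for points strictly above the graph of $\ell$, and $z_i=0$ for points strictly below it. The points on the graph form its *basis*. The state is *strict* if its basis consists of $d$ points with affinely independent $x_i$ and with $0<z_i<1$.

By complementary slackness, states are exactly the optimal primal-dual pairs. In a strict state, $\ell$ is the unique dual optimum, and the basis variables can absorb any small change of $\Gamma$. Hence strict states with different $\ell$ lie in the interiors of different pieces.

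**Lemma 1** (Equivalence)

(a) The curve (2) agrees on $[0,N]$ with the curve (4) of the $2N$ points $\pm\widetilde p_j(A_j,f_j)$. In particular, $b_r(N)\le J_r(2N)$.

(b) Suppose that $n$ points, not necessarily centered, have $J$ strict states with different $\ell$, and that the last coordinate $x_{i,r}$ of every $x_i$ is nonzero. Then $b_r(N)\ge J$ for all $N\ge n$. For $N=n$, the prior can be uniform and the widths proportional to $|x_{i,r}|$.

***Proof:*** (a) Let $z_j^\pm$ be the variables of the two points of worker $j$. A feasible $z$ gives the distribution $p_j=q_j+\widetilde p_j(z_j^+-z_j^-)$ in $\mathcal P(\Gamma)$, with the same value. Conversely, split $(p_j-q_j)/\widetilde p_j$ into its positive and negative parts. Then raise $z_j^+$ and $z_j^-$ by equal amounts until the total is $\Gamma$. This is possible because each pair can reach sum at least one and $\Gamma\le N$.

(b) Pad the data to $N$ points by adding points below all $J$ graphs. Add a large constant $C$ to every $y_i$ and every $\ell$. The reflected points $-(x_i,y_i+C)$ lie below all the graphs, so giving them $z=0$ preserves the strict states. Apply (a) with

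$$\widetilde p_i=|x_{i,r}|,\qquad A_i=x_i/x_{i,r},\qquad f_i=(y_i+C)/x_{i,r}.$$

Scaling all widths by one factor only scales $V$, so we can arrange $\widetilde p_i\le q_i=1/N$. ∎

**Lemma 2** (Exchange identity) For any two states, $(z_i'-z_i)(\ell-\ell')(x_i)\ge0$ for every $i$, and

$$\sum\nolimits_i|z_i'-z_i|\,|(\ell-\ell')(x_i)|=(\Gamma'-\Gamma)(\theta-\theta').\tag{6}$$

***Proof:*** Suppose that $\ell(x_i)>\ell'(x_i)$. If $z_i>0$, then $y_i\ge\ell(x_i)>\ell'(x_i)$, so $z_i'=1$. Hence $z_i'\ge z_i$. The opposite case is symmetric. Summing the products and using the two equations in (4) gives (6). ∎

We say that the data are in *general position* if any $d$ of $0,x_1,\dots,x_n$ are affinely independent and no $d+1$ data points lie on one graph.

**Lemma 3** (General position) If the data are centered and the $x_i$ span $\mathbb R^r$, a sufficiently small perturbation does not decrease the number of pieces. For data in general position, centered or not, every piece contains a strict state.

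***Proof:*** Under the first hypothesis, $\Psi$ is coercive for $0<\Gamma<n$. Its minimum is therefore continuous in the data. The perturbed curves converge pointwise to $V$, so by concavity their slopes converge at the midpoints of the pieces of $V$. This proves the first claim.

In general position, take $\Gamma$ inside a piece. Some optimal $\ell$ is a vertex of the arrangement of hyperplanes $\{\ell:\ell(x_i)=y_i\}$, so its basis has $d$ points. Along the piece, $z$ is constant off the basis. On the basis it is affine in $\Gamma$, and its derivatives are the barycentric coordinates of $0$. These are nonzero, so the basis variables lie in $(0,1)$ inside the piece. ∎

If the $x_i$ do not span $\mathbb R^r$, we pass to their span. The case $r=0$ has at most $n$ pieces. For upper bounds we may therefore assume general position and choose one strict state per piece. Along these states, $\Gamma$ strictly increases and $\theta$ strictly decreases.

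## IV. Breakpoint Analysis for the $CD$-Norm Set

**Theorem 1** (Halving-line complexity) For every even $m\le N-1$,

$$h(m)\le b_1(N)\le4h(2N)+2N.$$

Also $J_1(n)\le4h(2n)+n$. Moreover, for any $\eta>0$ there is an instance with $3m/2$ workers, a uniform prior, widths within a factor $1+\eta$ of one another, and at least $h(m)$ pieces.

***Proof:*** *1) Lower bound.* Take $m$ points $(a_i,y_i)$ with $h(m)$ halving lines and distinct $a_i\in(0,1)$. Replace $a_i$ by $x_i=1-\delta a_i$, with $\delta>0$ small. Add either one *anchor* point with $x=-m/2$, or $m/2$ anchors with $x=-1$. Place the anchors above all the halving lines.

Fix a halving line. Set $z=1$ above it, $z=0$ below it, and $z=\zeta$ at its two points. The equation $\sum_iz_ix_i=0$ determines $\zeta$, and $\zeta\to1/2$ as $\delta\to0$. Thus every halving line gives a strict state when $\delta$ is small. Lemma 1(b) proves both lower bounds.

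For later use, the original $m$ points have total weight $m/2+\delta\sum_ia_iz_i$. So all these states have budgets in one interval $(k,k+1)$ with $k$ an integer.

*2) The budget on each side is monotone.* For the upper bound, put

$$\Gamma_+=\sum_{x_i>0}z_i,\qquad \Gamma_-=\sum_{x_i<0}z_i,\qquad M=\sum_{x_i>0}z_ix_i=\sum_{x_i<0}z_i|x_i|.$$

Take two states with $\theta>\theta'$. The affine function $\ell-\ell'$ is positive at $0$, so it is positive on at least one of the two half-lines. By symmetry, assume $\mu\le\mu'$, so that it is positive for $x<0$. Lemma 2 gives $z_i'\ge z_i$ there. Hence $\Gamma_-'\ge\Gamma_-$ and $M'\ge M$.

Summing the inequalities of Lemma 2 over $x_i>0$ gives

$$(\theta-\theta')(\Gamma_+'-\Gamma_+)+(\mu-\mu')(M'-M)\ge0.$$

The second term is nonpositive, so $\Gamma_+'\ge\Gamma_+$ as well.

*3) Bases with one point on each side.* Let $k_\pm$ count the points strictly above $\ell$ on each side. For these states $k_\pm=\lfloor\Gamma_\pm\rfloor$, so neither count decreases as $\theta$ decreases. On the side where $\ell>\ell'$, the count strictly increases, because the basis point of $\ell$ is strictly above $\ell'$. Hence there are at most $n$ such states.

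*4) Bases with both points on one side.* Consider the $n_+$ points with $x_i>0$. Here $\lceil\Gamma_+\rceil-k_+\in\{1,2\}$. Split the states into two classes according to this difference. Within a class, $k_+$ is a nonincreasing function of $\theta$, by Step 2.

Apply the map $(x,y)\mapsto(X,Y)=(1/x,y/x)$ to these points. It preserves the relation "above" and sends the graph of $\ell$ to the line $Y=\theta X+\mu$.

Within a class, $n_+-1-k_+$ is nondecreasing in $\theta$ and lies between $1$ and $n_+-1$. We can therefore choose $n_+$ thresholds $s$, different from all the slopes, so that exactly $n_+-1-k_+$ of them are smaller than $\theta$ for each state. For each threshold, add the point $(-T,-Ts)$. When $T$ is large, this point is above a state's line exactly when $s<\theta$.

Every line of the class now has $n_+-1$ points strictly above it. After a small perturbation of the added points, it is a halving line of $2n_+$ points in general position. Each class thus has at most $h(2n_+)$ states.

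The negative side is symmetric, so the total is at most $2h(2n_+)+2h(2n_-)+n$. This bounds $J_1(n)$. In Lemma 1(a), $n_+=n_-=N$, which bounds $b_1(N)$. ∎

**Discussion.** By (3), the maximum number of pieces lies between $Ne^{c\sqrt{\log N}}$ and $O(N^{4/3})$. Improvements to the growth rate transfer in both directions, including the one in [7].

With exactly equal widths, the adversary pairs the largest remaining loss with the smallest, and there are at most $N/2+1$ pieces. An arbitrarily small spread of the widths removes this linear bound.

The next result shows that the subquadratic bound needs Assumption 1. It is a version of the quadratic examples in [15].

**Proposition 1** (Clipped widths) If $\widetilde p_j>q_j$ is allowed and $p\ge0$ is added to (1), then $2m+1$ workers can give $m^2$ pieces, for every odd $m\ge3$.

***Proof:*** A point with $x_i<0$ now has capacity $z_i\le u_i=\min\{1,q_i/\widetilde p_i\}$. Give it coordinates $(X,Y)=(1/|x_i|,y_i/|x_i|)$ and *mass* $u_i|x_i|$. In the strip $1/2<X<1$, any mass in $(0,1]$ can be realized.

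In this strip, place a regular $m$-gon whose vertices have mass one, with no vertex vertically aligned with its center. Place $m$ generic points of total mass $1/4$ very close to the center. Add one high anchor with $x=m/2$.

Take a line through a polygon vertex and a central point. Excluding the anchor, the mass strictly above it lies between $m/2-1/2$ and $m/2-1/4$. The shortfall from $m/2$ can be divided between its two points with both variables strictly inside their bounds. This gives $m^2$ strict states.

Shift, reflect and scale as in Lemma 1(b). The shift makes every $\theta$ positive, so the states remain optimal when the budget equation becomes an inequality. Set $q_i=u_i\widetilde p_i$ and give the remaining prior mass to the anchor. ∎

## V. Analysis with Several Equality Constraints

**Theorem 2** (Power saving in every dimension) For every $r\ge1$ there is $c_r>0$ such that

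$$b_r(N)=O(N^{r+1-c_r})\qquad\text{and}\qquad J_r(n)=O(n^{r+1-c_r}).$$

For even $m$ and $N\ge r(m+1)$,

$$J_r(2N)\ge b_r(N)\ge m^{r-1}h(m).$$

The proof of Theorem 1 used the two sides of the origin. In higher dimensions we instead show that, during one unit of budget, the variables in some halfspace barely move.

**Lemma 4** (Frozen halfspace) Consider at least two states with distinct slopes and with budgets in an interval of length one. Mark those with the largest and smallest slope by superscripts $0$ and $1$. There is $\nu\in\mathbb R^r$ such that each of the states satisfies

$$\sum_{i:\,\langle\nu,x_i\rangle\le0}|z_i-z_i^0|\le2.\tag{7}$$

***Proof:*** Define $\nu$ by

$$(\ell^0-\ell^1)(x)=(\theta^0-\theta^1)(1-\langle\nu,x\rangle).$$

We have $|z_i-z_i^0|\le\min\{|z_i-z_i^0|,|z_i-z_i^1|\}+|z_i^1-z_i^0|$. With all functions evaluated at $x_i$, the triangle inequality gives

$$|z_i-z_i^0||\ell^0-\ell^1|\le|z_i-z_i^0||\ell^0-\ell|+|z_i-z_i^1||\ell-\ell^1|+|z_i^1-z_i^0||\ell^0-\ell^1|.$$

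By (6), the right side sums over $i$ to at most

$$(\theta^0-\theta)+(\theta-\theta^1)+(\theta^0-\theta^1)=2(\theta^0-\theta^1).$$

When $\langle\nu,x_i\rangle\le0$, we have $|\ell^0-\ell^1|\ge\theta^0-\theta^1$. This proves (7). ∎

***Proof of the upper bound in Theorem 2:*** By Lemma 1(a), it suffices to bound $J_r(n)$.

Group the chosen states into *blocks* according to $\lfloor\Gamma\rfloor$. There are at most $n$ blocks, so we may discard those containing one state. For a block $B$, let $I_B$ be the interval spanned by its slopes. These intervals are disjoint.

Apply Lemma 4 to $B$. Call a point *frozen* if $\langle\nu,x_i\rangle\le0$ and *free* otherwise. The *level* of an affine function is the number of free points strictly above its graph. Inequality (7) has two consequences.

- The total $z$-weight of the free points stays within $3$ of its initial value $k_B$. So every state in $B$ has level within $D=d+3$ of $k_B$.
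- Assign a frozen point the side "above" if $z_i^0\ge1/2$, and "below" otherwise. Call it *violated* when it lies strictly on the other side. Every state in $B$ violates at most four frozen points.

*1) Bases with at least two frozen points.* Fix the set $S$ of the other $d-2$ basis points. The affine functions through $S$ form a plane, in which we use $\theta$ as the horizontal coordinate. By general position, each remaining point defines a nonvertical line in this plane. Let $X_{S,B}$ count the crossings of these lines with $\theta\in I_B$. Then $\sum_BX_{S,B}\le n^2$.

Each frozen point outside $S$ is unviolated on a closed halfplane. Keep each such point independently with probability $1/2$, and intersect the halfplanes kept. A state under consideration becomes a vertex of this polygon with probability at least $2^{-6}$.

Suppose that the upper boundary of the polygon has $t$ vertices over $I_B$, not counting its two ends. The $t+1$ lines through them cross pairwise over $I_B$, since each is lowest somewhere in that interval. Thus $t\le\sqrt{2X_{S,B}}$. The same holds for the lower boundary.

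Taking expectations, there are at most $64(2+2\sqrt{2X_{S,B}})$ states for this $S$ and $B$. By Cauchy–Schwarz, the sum over $B$ is $O(n^{3/2})$. The sum over $S$ is $O(n^{d-1/2})$.

*2) Live ridges.* A *ridge* of $B$ is a set $R$ of $r$ free points. The affine functions through $R$ form a line $\{\ell_{R,\theta}\}$ parametrized by $\theta$. Call $R$ *live* if $\ell_{R,\theta}$ has level within $D$ of $k_B$ for some $\theta\in I_B$. Let $L_B$ count the live ridges. We claim that

$$\sum\nolimits_BL_B=O(n^{d-\alpha/2}),\tag{8}$$

where $\alpha$ comes from Fact 1.

Choose a generic $\theta^*\in I_B$, and map each free point to $(x_i,y_i-\theta^*)/\langle\nu,x_i\rangle$. The images are in general position in an affine space of dimension $r$. The denominators are positive, so the map preserves sides of hyperplanes through $(0,\theta^*)$. By Fact 1, for each $j$ only $O(n^{r-\alpha})$ ridges have level $j$ at $\theta^*$.

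Let $X_B$ count the $d$-subsets of data points whose interpolating affine function has $\theta\in I_B$. Then $\sum_BX_B\le n^d$.

Fix an integer $s\ge1$. There are $O(sn^{r-\alpha})$ ridges whose level at $\theta^*$ is within $D+s$ of $k_B$. For any other live ridge, the graph of $\ell_{R,\theta}$ meets at least $s$ further points as $\theta$ ranges over $I_B$. Each $d$-subset contains at most $d$ ridges, so

$$L_B\le O(sn^{r-\alpha})+dX_B/s.$$

Summing over the blocks with $s=\lceil n^{\alpha/2}\rceil$ proves (8).

*3) Bases with exactly one frozen point.* The free basis points form a live ridge $R$. On the line $\{\ell_{R,\theta}\}$, each frozen point is violated on an open ray, and these rays have distinct endpoints. The state is an endpoint contained in at most four rays. Among the rays pointing in one direction, at most five endpoints have this property. So $B$ has at most $10L_B$ such states.

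*4) Bases with no frozen point.* Fix an integer $j$ within $D$ of $k_B$. Consider all $d$-subsets of free points whose interpolating function has level $j$ and $\theta\in I_B$. Let $\mathcal S_{B,j}$ be the family of simplices that their $x_i$ span in $\mathbb R^r$.

Fix a ridge $R$ and let $\theta$ increase through $I_B$. The members of $\mathcal S_{B,j}$ with facet $R$ correspond to the changes of level between $j$ and $j+1$. These changes alternate in direction. The level falls exactly when the additional point lies on the same side of $\operatorname{aff}\{x_i:i\in R\}$ as the origin. Hence the numbers of such simplices on the two sides of $R$ differ by at most one. Both numbers are zero unless $R$ is live.

Now move a generic point of $\mathbb R^r$ to infinity along a generic ray. The number of simplices of $\mathcal S_{B,j}$ containing it changes only when it crosses a live ridge, and then by at most one. Each ridge is crossed at most once. So the point lies in at most $L_B$ of these simplices.

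Suppose that there are $\rho n^d$ states of this type over all blocks. Their bases are distinct, and each belongs to some $\mathcal S_{B,j}$. By (8), a generic point lies in $O(n^{d-\alpha/2})$ of their simplices. Fact 2 gives $\rho^\sigma=O(n^{-\alpha/2})$.

Adding the three types proves the bound with $c_r=\alpha/(2\sigma)$. ∎

***Proof of the lower bound in Theorem 2:*** Suppose that a data set has $J$ strict states with different $\ell$ and with budgets in $(k,k+1)$, where $k$ is an integer. We add one coordinate and $m+1$ points to obtain $mJ$ states with the same properties.

Let $\epsilon_t=(-1)^t$, and let $K$ exceed twice the largest $|\theta|$ among the given states. For small $\delta>0$, use the following points:

- the old points, with covariates $(x_i,1)$ and responses $y_i$;
- $m$ new points, with covariates $(0,1+\delta\epsilon_t)$ and responses $K\epsilon_tt$, for $1\le t\le m$;
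- one sufficiently high anchor with covariates $(0,-M)$, where $M=k+m/2+1+\delta m$.

For an old state $(\Gamma,z,\ell)$ and $s\in\{1,\dots,m\}$, define

$$\ell'(x,\xi)=\ell(x)+(Ks-\epsilon_s\theta)(\xi-1)/\delta.$$

The old residuals are unchanged. The residual of new point $t$ is

$$K\epsilon_t(t-s)-\theta(1-\epsilon_s\epsilon_t).$$

It vanishes for $t=s$ and otherwise has the sign of $\epsilon_t(t-s)$. It is therefore positive for even $t>s$ and odd $t<s$, which makes exactly $m/2$ points.

Keep the old weights $z$. Give the anchor and these $m/2$ points weight one, and give the other new points except $s$ weight zero. Write $u_t$ for the weights of the new points. The additional equation in (4) is

$$\Gamma+\sum\nolimits_tu_t+\delta\sum\nolimits_t\epsilon_tu_t=M.$$

It determines $u_s$, and $u_s\to k+1-\Gamma\in(0,1)$ as $\delta\to0$. The resulting state is strict for small $\delta$. Its budget is

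$$k+m/2+2+\delta\Big(m-\sum\nolimits_t\epsilon_tu_t\Big),$$

which lies in $(k+m/2+2,\,k+m/2+3)$. Different pairs $(\ell,s)$ give different $\ell'$.

Start with the one-anchor construction of Theorem 1 and apply this step $r-1$ times. We obtain $r(m+1)$ points and $m^{r-1}h(m)$ states. Lemma 1 completes the proof. ∎

## VI. Asynchronous Cutting Plane Generation

We return to $r=1$ and fix the widths and $\Gamma\in(0,N]$. A *message* replaces one loss $f_j$, as when one worker is active in [1]. After each message, the master must report $V(\Gamma)$ and a *compact cut*. This is a list of $O(1)$ numbers from which any coordinate $p_j$ of a worst-case distribution can be computed in constant time. We count arithmetic operations and comparisons on real numbers.

Hopcroft's problem asks whether any of $n$ points in the plane lies on any of $n$ lines. The fastest algorithm known to us takes $O(n^{4/3})$ time [21], which is optimal for a class of partitioning algorithms [22].

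**Theorem 3** (Arithmetic complexity per message) Let $0<\eta<1/3$.

(a) After $O(N^{4/3+\eta})$ preprocessing, the master can report the exact value and a compact cut in $O(N^{1/3+\eta})$ amortized expected time per message.

(b) Suppose that the values alone can be reported for $N$ messages in total time $O(N^{4/3-\eta})$, including preprocessing. Then Hopcroft's problem can be solved in $O(n^{4/3-\eta}\log n)$ time.

***Proof of (a):*** We minimize (5) for the $2N$ points of Lemma 1(a). A message changes only two $y$-coordinates.

*1) Range sums.* Rank the points by $x$ and build a balanced tree on the ranks. Store the structure of Fact 3 at each node, and support insertions by the logarithmic method [23]. Delete a point by inserting a copy with negated weights. Rebuild a node after as many updates as it has points.

We can then sum $(1,x_i,y_i)$ over the points in a rank interval that lie in a region bounded by $O(1)$ lines. Updates and queries take $O(N^{1/3+\eta})$ amortized time, where logarithms are absorbed by using a smaller exponent in Fact 3. Binary search on ranks selects the $t$-th point of a region, so we can also sample from it uniformly. It remains to minimize $\Psi$ with polylogarithmically many such operations.

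*2) Subgradients.* The subdifferential $\partial\Psi(\ell)$ consists of the vectors $(\Gamma-\sum_iz_i,\,-\sum_iz_ix_i)$, where $z_i$ is one above $\ell$, zero below it, and arbitrary in $[0,1]$ on it. This is a convex polygon. Its boundary is traced by raising the $z_i$ of the points on $\ell$ from zero to one in increasing, or decreasing, rank order. Range sums and binary search therefore let us optimize a linear function over the polygon or intersect it with a line.

*3) Testing a line.* Each data point defines a *break line* $\{\ell:\ell(x_i)=y_i\}$ in the $(\theta,\mu)$-plane. Given a line $\Lambda$ in that plane, maintain an interval containing a minimizer of $\Psi$ on $\Lambda$. The break lines crossing the interval correspond to the data points in a double wedge.

Sample one of them, and use the one-sided derivatives at the crossing to stop or shorten the interval. After $O(\log N)$ expected steps, we have stopped or $\Psi$ is affine on the interval. In either case we have a minimizer on $\Lambda$. At that point some subgradient is orthogonal to $\Lambda$. If it is zero, the point is optimal. Otherwise it identifies a closed side of $\Lambda$ containing all minimizers.

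*4) Searching the plane.* Maintain a possibly unbounded triangle containing a minimizer, initially the whole plane. Sample a sufficiently large constant number of the break lines crossing its interior, and triangulate their arrangement inside it. By the $\varepsilon$-net theorem [10, Ch. 10], with probability at least $1/2$ every subtriangle is crossed by at most half as many break lines.

Testing the lines through the edges locates a subtriangle containing a minimizer. After $O(\log N)$ expected rounds, $\Psi$ is affine on the triangle, and a corner is optimal.

*5) The cut.* At an optimal $\ell$, the polygon of Step 2 contains zero. Zero lies on a segment from the vertex with $z=0$ on $\ell$ to a boundary point, which binary search finds. On the points of $\ell$, the corresponding $z$ takes one value on a prefix or suffix, another value at the next point, and zero elsewhere. These numbers and $(\theta,\mu)$ determine $z$, and hence every $p_j$. ∎

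***Proof of (b):*** After an affine change of coordinates, write the given lines as $\lambda_j(t)=\beta_j(f_j-t)$, with $\beta_j>0$ and with $\lambda_j(t)>1$ at the abscissa of every given point.

Add $n-1$ dummy lines of the same form with a small common $\beta_j$. By changing its $f_j$, we can make a dummy *high* or *low*. At every given abscissa, a high dummy is above all original lines, and a low dummy has its value in $(0,1)$.

Put $H=5\sum_j\beta_j$ and $s_j=1/(1-\beta_j/H)$. For each line, create a worker with loss $f_j$ and width $a_j=\beta_js_j$. Then $s_j=1+a_j/H$ and $\sum_ja_j/H\le1/4$. Add a *probe* worker with width $H$, whose loss $t$ is one of the given abscissae. A common rescaling of the widths ensures Assumption 1.

Write $p_j-q_j=a_j\zeta_j$ and eliminate the probe using $\mathbf 1^\top p=1$. Its deviation bound holds automatically. The objective becomes $\sum_j\zeta_js_j\lambda_j(t)$, and the budget constraint becomes

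$$\sum\nolimits_j|\zeta_j|+\frac1H\Big|\sum\nolimits_ja_j\zeta_j\Big|\le\Gamma.$$

Raising a negative $\zeta_j$ to zero increases the objective without using more budget. The problem is therefore a continuous knapsack with sizes $s_j$ and values $\lambda_j(t)$ per unit size. Its first $n-1$ items use at most $n-3/4$ of the budget, and its first $n$ items use at least $n$. Hence

$$2\big(V(n)-V(n-\tfrac12)\big)$$

is the $n$-th largest $\lambda_j(t)$. With $n-k$ high dummies, it is the $k$-th largest value among the original lines.

Run two copies of the assumed algorithm, with budgets $n$ and $n-1/2$. Any $n$ queries $(t,k)$ can be answered in increasing order of $k$, using at most $n$ probe messages and $n-1$ dummy messages on $2n$ workers.

Finally, for each given point, perform a binary search for its ordinate among the values of the lines at its abscissa. Running these searches together takes $O(\log n)$ batches and detects any incidence. ∎

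## VII. Limitations and Future Work

Theorem 1 identifies the worst-case number of pieces with the halving-line function, whose order of growth remains open. For $r\ge2$ we have not proved such an equivalence, and the saving $c_r$ is small. It would be interesting to know whether the lower bound in Theorem 2 has the right order.

All results concern exact solutions. The lower-bound constructions place their pieces in a short range of budgets, so they do not rule out short approximate descriptions of the curve. Theorem 3(b) is conditional and uses widths of very different sizes. We have not evaluated the data structure experimentally.

## VIII. Conclusion

The normalization equation turns the $CD$-norm subproblem into a quantile regression problem. Its trade-off curve has the complexity of planar halving lines, which is superlinear and subquadratic. A power saving persists under any fixed number of equality constraints, and gives worst-case bounds for the regression quantile process in every fixed dimension. The same geometry allows exact cutting planes to be maintained in sublinear time under asynchronous updates.
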